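\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\renewcommand{\hat}{\widehat}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\irr}{\operatorname{irr}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}

\title{The false selection rate of sparse composite likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse composite likelihoods can be selected by minimizing an efficiency criterion with an adaptive $L_1$-penalty. The first-order conditions resemble chi-square tests whose critical value is the tuning constant $\lambda$. Although this resemblance has been proposed as a basis for error control, the actual level of the tests does not seem to have been studied. This article shows that, even for uncorrelated scores, the nominal level is asymptotically multiplied by $\exp(\lambda^2\hat\tau^2/8)$, where $n\hat\tau^2$ is the sample variance of the selected composite score. Every selection, true or false, therefore causes further false selections. For normal means, the exact family-wise error rate and a finite-sample bound on false selections are obtained. With many more sub-likelihoods than observations, the number of false selections is given by one scalar equation, both for normal means and for the pairwise likelihood of a correlation graph. When this equation has no solution, the criterion has no minimizer.
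\end{abstract}

\section{Introduction}

Composite likelihoods replace an intractable likelihood by a combination of low-dimensional ones (Lindsay, 1988; Varin et al., 2011). The number $p$ of available sub-likelihoods easily exceeds the sample size $n$, since $d$ variables already give $d(d-1)/2$ pairs. Some selection is then needed. When each sub-likelihood carries its own parameter, a selected term is read as a discovery, so one needs to know how many selected terms are false.

Di Caterina and Ferrari (2021) select sub-likelihoods by minimizing a quadratic efficiency criterion plus an adaptive $L_1$-penalty. They observe that a term enters when a statistic, approximately $\chi^2_1$ if all parameters vanish, exceeds the tuning constant $\lambda$. They suggest choosing $\lambda$ as in multiple testing. Their theory concerns selection consistency and needs an invertible empirical score covariance, hence $p<n$. Casa et al.\ (2024) prove selection consistency in exponentially growing dimension for a related pairwise criterion, which they also tune by chi-square quantiles. For a common parameter, Huang and Ferrari (2021) show that a minimizer exists once $\lambda$ exceeds a data-dependent bound. None of these results gives the error rate attached to a value of $\lambda$.

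This paper determines that error rate in the case that seems most favourable to the chi-square reading, where the scores are asymptotically uncorrelated. Suppose that $p^*$ parameters are nonzero and that chi-square tests would make $K$ false rejections on average. The criterion is shown to make about $Ke^\zeta$ false selections, where $\zeta$ is the smallest solution of
\begin{equation}\label{eq:main}
\zeta=\frac{\lambda^2p^*}{8n}+\frac Kn\,e^{\zeta}.
\end{equation}
Since $\lambda$ is of order $\log p$, the calibration already fails when $p^*$ is of order $n/\log^2p$. The factor $e^\zeta$ can, however, be estimated from the fitted weights.

False discoveries caused by the selected variables are known for the Lasso (Su et al., 2017). Our analysis treats the criterion as a random system of inequalities in the manner of Gardner (1988). It uses the comparison inequality of Gordon (1988), as developed by Stojnic (2013) and Thrampoulidis et al.\ (2015), and bounds the support from the primal and dual sides, as in Miolane and Montanari (2021). The main difficulty is that pairwise scores are quadratic in the data and mutually dependent. Universality results cover such features in empirical risk minimization (Montanari and Saeed, 2022) and, for $d^2$ of order $n$, in ellipsoid fitting (Koehler and Sohn, 2026; Misiakiewicz and Wen, 2026). They do not apply here: $d^2/n$ diverges polynomially, the penalty is computed from the same data as the scores, and the object of interest is the exact support. We adapt the interpolation of Nourdin et al.\ (2014) and Peccati and Turchi (2021) so that it replaces the scores by Gaussian variables while leaving the penalty unchanged.

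\section{Methods}

\subsection{The selection criterion}

Let $Y^{(1)},\dots,Y^{(n)}$ be independent observations. The $j$th sub-likelihood has score $u_j(\theta_j;y)$, and $\tilde\theta_j$ solves $\sum_iu_j(\theta_j;Y^{(i)})=0$. Let $U$ be the $n\times p$ matrix with entries $n^{-1/2}u_j(\tilde\theta_j;Y^{(i)})$ and columns $U_j$, and put $\hat C=U^\top U$. For $\lambda>0$, the weights $\hat w$ minimize
\begin{equation}\label{eq:crit}
\hat d_\lambda(w)=\frac12w^\top\hat Cw-w^\top\mathrm{diag}(\hat C)+\frac\lambda n\sum_{j=1}^p\frac{|w_j|}{\tilde\theta_j^2}.
\end{equation}
The set $\cA=\{j:\theta_j\ne0\}$ has $p^*$ elements, and the other indices are called null. Let $V$ count the null $j$ with $\hat w_j\ne0$, and define
\[
\alpha(\lambda)=P(\chi_1^2>\lambda),\qquad K=(p-p^*)\alpha(\lambda),\qquad \hat\tau^2=\hat w^\top\hat C\hat w/n .
\]

We study the two Gaussian examples of Di Caterina and Ferrari (2021). In the \emph{location model}, $Y\sim N_p(\theta,I_p)$ and $u_j=y_j-\theta_j$. In the \emph{correlation model}, $Y\sim N_d(0,R)$ with unit variances, $j=(r,s)$ ranges over the pairs $r<s$, $\theta_j=R_{rs}$, and
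\[
u_j=(1+\theta_j^2)y_ry_s-\theta_j(y_r^2+y_s^2)+\theta_j(1-\theta_j^2).
\]

\subsection{First-order conditions}\label{sec:kkt}

Write $\|\cdot\|$ for the Euclidean norm and $\one$ for the vector of $n$ ones, so that $U^\top\one=0$. Put $x=\lambda w/2$ and
\[
a_j^\pm=\frac\lambda2\Big(\hat C_{jj}\pm\frac{\lambda}{n\tilde\theta_j^2}\Big),\qquad h(x)=\sum_j\min(a_j^-x_j,\,a_j^+x_j).
\]
Then $-\lambda^2\hat d_\lambda(w)/4$ equals $\phi(x)=h(x)-\|Ux\|^2/2$. Maximizing $\phi$ is dual to minimizing $\|v\|^2/2$ over
\[
\cP=\{v\in\mathbb R^n:\ v^\top\one=0,\ \ a_j^-\le U_j^\top v\le a_j^+\ \text{for all } j\}.
\]
By quadratic programming duality, (\ref{eq:crit}) is unbounded below if $\cP$ is empty and has a minimizer otherwise. In the latter case, let $\hat v$ be the shortest vector in $\cP$. Every maximizer $\hat x$ of $\phi$ satisfies
\[
U\hat x=\hat v,\qquad h(\hat x)=\|\hat v\|^2=n\lambda^2\hat\tau^2/4 .
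\]
Moreover, $\hat x_j>0$ implies $U_j^\top\hat v=a_j^-$, and $\hat x_j<0$ implies $U_j^\top\hat v=a_j^+$.

\subsection{Heuristic derivation of the error rate}\label{sec:heur}

A null score has chance correlations with the selected scores. Its statistic therefore behaves like $Z^2|1-\hat\tau Z'|$, with $Z$ and $Z'$ independent standard normal variables. For small $\hat\tau$ the critical value is in effect moved by $\lambda\hat\tau Z'$. This multiplies the tail probability by $\exp(-\lambda\hat\tau Z'/2)$, which has mean $e^\zeta$ with $\zeta=\lambda^2\hat\tau^2/8$.

A strong true term adds about one to $n\hat\tau^2$. A false term adds the square of its relative excess over the critical value, whose mean is about $8/\lambda^2$. Hence $n\hat\tau^2\approx p^*+8Ke^\zeta/\lambda^2$, which is (\ref{eq:main}). The proofs in the Appendix do not rely on this argument.

\section{Properties for finite and large $n$ and $p$}

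For independent $Z\sim N(0,1)$ and $\xi\sim N_{n-1}(0,I_{n-1})$, define the corrected level and its monotone envelope by
\[
\alpha_n(\lambda,\tau)=P\big\{Z^2\,\big|\|\xi\|^2/n-\tau\xi_1\big|>\lambda\big\},\qquad
\bar\alpha_n(\lambda,\tau)=\max_{0\le\tau'\le\tau}\alpha_n(\lambda,\tau').
\]
Let $\hat\tau_\cA$ be the value of $\hat\tau$ when only the terms in $\cA$ are offered to the criterion.

\begin{theorem}[Finite samples]\label{thm:finite}
In the location model, for all $n\ge3$, $p$, $\theta$ and $\lambda>0$,
\[
P(\hat w\text{ exists and }V=0)=E\big[\{1-\alpha_n(\lambda,\hat\tau_\cA)\}^{p-p^*}\big],\qquad
E\Big\{\frac{V}{\bar\alpha_n(\lambda,\hat\tau)}\Big\}\le p-p^*.
\]
Each integrand is taken to be zero when the corresponding minimizer does not exist.
\end{theorem}

The second statement gives a bound that can be reported with any fit at a fixed $\lambda$: the probability that $V$ exceeds $p\,\bar\alpha_n(\lambda,\hat\tau)/q$ is at most $q$. The asymptotic results use the following conditions, where $c\in(0,1/4]$ is an arbitrarily small constant.

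\begin{itemize}
\item[A1] Dimensions: $n^{1+c}\le p\le n^{1/c}$ and $p^*\le n$.
\item[A2] Signals: $|\theta_j|\ge n^{c-1/2}$ for $j\in\cA$. In the correlation model, also $\sum_{s\ne r}|R_{rs}|\le n^{-c}$ for all $r$.
\item[A3] True terms: $\lambda^2p^*/(8n)\to b\in[0,\infty)$.
\item[A4] Null terms: $K\ge n^{1-o(1)}$ and $K/n\to\kappa\in[0,\infty)$, with $b+\kappa>0$.
\end{itemize}

\begin{theorem}[Family-wise error]\label{thm:fwer}
In the location model, under conditions A1--A3, if $K\to K_0\in(0,\infty)$, then
\[
P(\hat w\text{ exists and }V=0)\to\exp(-K_0e^b).
\]
\end{theorem}

Chi-square tests would give the limit $\exp(-K_0)$. Thus a Bonferroni choice of $\lambda$ has its intended error rate if and only if $b=0$. The main result concerns the range where false selections are numerous, and covers both models.

\begin{theorem}[Number of false selections]\label{thm:main}
In the location model and in the correlation model, assume conditions A1--A4.
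\begin{itemize}
\item[(i)] If $\kappa e^{b+1}<1$, let $\zeta$ be the smallest solution of $\zeta=b+\kappa e^\zeta$. A minimizer of (\ref{eq:crit}) exists with probability tending to 1 and, for any choice of minimizer,
\[
\frac VK\to e^\zeta,\qquad \frac{\lambda^2\hat\tau^2}{8}\to\zeta,\qquad \frac{V}{p\,\alpha_n(\lambda,\hat\tau)}\to1
\]
in probability. If $b>0$, the selected fraction of $\cA$ tends to 1 in probability.
\item[(ii)] If $\kappa e^{b+1}>1$, then (\ref{eq:crit}) is unbounded below with probability tending to 1.
\end{itemize}
\end{theorem}

The true terms contribute the factor $e^b$, which can be arbitrarily large. The false terms contribute a further factor, asymptotic to $e^{V/n}$, which rises to $e$ as the point of breakdown is approached. The last limit in (i) gives a ratio-consistent estimate of $V$ that requires no knowledge of $p^*$.

\section{Examples}

\subsection{Sparse multivariate location}

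With the Bonferroni choice $\alpha(\lambda)=0.05/p$ we have $\lambda\sim2\log p$, so $b$ is the limit of $p^*\log^2p/(2n)$. If $p^*\sim6n/\log^2p$, then $b=3$. By Theorem \ref{thm:fwer}, the probability of obtaining a fit free of false terms tends to $0.37$ instead of $0.95$. Making the signals stronger does not change this limit.

\subsection{Sparse correlation graphs}

Take $d=n$, and let the true graph be a matching with $p^*\sim2bn/\log^2n$ edges and correlations $n^{-1/10}$. Choose $\lambda$ so that the nominal false discovery proportion $K/(K+p^*)$ equals $q\in(0,1)$. Then $\lambda\sim2\log n$ and $\kappa=0$. By Theorem \ref{thm:main}, the actual proportion tends to
\[
qe^b/(1-q+qe^b),
\]
which is $0.51$ for $q=0.05$ and $b=3$.

For the empty graph, $V/n$ tends to the solution $\zeta<1$ of $\zeta e^{-\zeta}=\kappa$. The selected graph has almost $n$ edges when chi-square tests would find almost $n/e$, and beyond that point the criterion has no minimizer.

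\section{Numerical studies}

The effect is visible in Table 1 of Di Caterina and Ferrari (2021), which reports simulations of the location model with $n=250$, $p=100$ and $p^*=25$. Table \ref{tab} lists all values of $\lambda$ at which their true positive rate is 100.0\%. For a rough evaluation of $\alpha_n$ we replace $\|\xi\|^2/n$ by 1 and $\hat\tau^2$ by $p^*/(n-p^*)=1/9$, its approximate value for the unpenalized fit on $\cA$. The corrected level is closer to the simulations in every column, and it reproduces the change in sign of the discrepancy. At these sizes the limit $\exp(\lambda^2\hat\tau^2/8)$ overstates the correction, so $\alpha_n$ itself should be used.

\begin{table}[h]
\centering
\caption{Mean number of false selections. Simulated values are the published mean model sizes minus 25.}\label{tab}
\begin{tabular}{l|cccccc}
\toprule
$\lambda$ & 0.750 & 1.292 & 2.225 & 3.832 & 6.599 & 11.365\\
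\midrule
Simulated & 27.2 & 18.2 & 10.06 & 4.13 & 1.04 & 0.13\\
$75\,\alpha(\lambda)$ & 29.0 & 19.2 & 10.18 & 3.77 & 0.77 & 0.06\\
$75\,P(Z^2|1-Z'/3|>\lambda)$ & 27.8 & 18.4 & 10.00 & 4.02 & 1.02 & 0.13\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

The level of the tests implicit in sparse composite likelihood selection was shown to depend on the selected model, through the single observable quantity $\hat\tau$. The inflation is due to sampling noise in the off-diagonal part of $\hat C$. Thresholding the marginal statistics at $\lambda$ makes only $\{1+o_p(1)\}K$ false selections under the same conditions, by Lemma \ref{lem:marg} below. This suggests reporting $p\,\alpha_n(\lambda,\hat\tau)$ alongside the selected model.

The results are limited to Gaussian data and asymptotically uncorrelated scores. In particular, A2 requires the nonzero correlations to tend to zero, although at an arbitrarily slow polynomial rate. Strongly correlated scores, pairwise scores with small $K$, the boundary $\kappa e^{b+1}=1$ and data-driven choices of $\lambda$ are not covered.

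\section*{Appendix: technical proofs}

\subsection*{Proof of Theorem \ref{thm:finite}}

For null $j$, the variable $n\tilde\theta_j^2\sim\chi_1^2$ is independent of $n^{1/2}U_j$, which is standard normal on $\one^\perp$. Both are independent of the other coordinates. Hence a fixed $v\perp\one$ with $\|v\|^2=n\lambda^2\tau^2/4$ violates the $j$th constraint of $\cP$ with probability $\alpha_n(\lambda,\tau)$, and meets it with equality with probability zero.

By Section \ref{sec:kkt}, up to a null event, $\hat w$ exists and $V=0$ exactly when the shortest vector satisfying the constraints in $\cA$ exists and satisfies all the others. Conditioning on the coordinates in $\cA$ gives the first claim.

For the second we use the leave-one-out argument of G\"artner and Welzl (2001). Let $\hat v_{-j}$ and $\hat\tau_{-j}$ be computed without the null constraint $j$, so that $\hat\tau_{-j}\le\hat\tau$. If $\hat v_{-j}$ satisfies that constraint strictly, then $\hat v=\hat v_{-j}$ and $\hat w_j=0$. Thus, almost surely,
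\[
\frac{1(\hat w_j\ne0)}{\bar\alpha_n(\lambda,\hat\tau)}\le\frac{1(\hat v_{-j}\text{ exists and violates constraint }j)}{\alpha_n(\lambda,\hat\tau_{-j})}.
\]
The right side has mean at most 1. Summing over null $j$ completes the proof. \qed

\subsection*{Proof of Theorem \ref{thm:fwer}}

Here and in the next proof, $C$ denotes constants, and the conditions give $\lambda\asymp\log n$ and $p^*=O(n/\log^2n)$. For $y<\lambda/2$ we have $\lambda/(1-2y/\lambda)\ge\lambda+2y$, so Mills' ratio gives
\begin{equation}\label{eq:tail}
\frac{\alpha\{\lambda/(1-2y/\lambda)\}}{\alpha(\lambda)}\le\frac{\alpha(\lambda+2y)}{\alpha(\lambda)}\le C(e^{-y}+e^{-2y}).
\end{equation}
The left side tends to $e^{-y}$ locally uniformly. Suppose that $\lambda\tau/2\to t$, and take $y=\lambda(1-|\,\|\xi\|^2/n-\tau\xi_1|)/2$. This variable converges to $N(0,t^2)$, and its exponential moments of each fixed order are bounded for large $n$. Therefore
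\begin{equation}\label{eq:ratio}
\alpha_n(\lambda,\tau)/\alpha(\lambda)\to e^{t^2/2}.
\end{equation}
Since $p^*=o(n)$, the eigenvalues of $\hat C_\cA$ are $1+o_p(1)$. By A2 and the first-order conditions, the fit $w$ on $\cA$ makes the entries of $\hat C_\cA w$ uniformly $1+o_p(1)$. Hence $n\hat\tau_\cA^2=\{1+o_p(1)\}p^*$. Apply (\ref{eq:ratio}) with $t^2=2b$ in Theorem \ref{thm:finite}. \qed

\subsection*{Lemmas for Theorem \ref{thm:main}}

Statements about the data are meant to hold with probability tending to 1, uniformly in the indices and vectors involved. We write $A\prec B$ for $A\le n^{o(1)}B$. Put
\[
L=(\log n)^{3/4},\qquad\gamma=c/20,\qquad\varepsilon=c/100,\qquad\|x\|_*=\|x\|+n^{-1/2}\|x\|_1.
\]
Let $T$ be a large constant and $\Pi$ the projection on $\one^\perp$. The arrays $g\in\mathbb R^p$, $g'\in\mathbb R^n$ and $G\in\mathbb R^{n\times p}$ are standard normal and independent of each other and of the data. The symbols $P_g$, $E_g$ and $E_G$ mean that the data are held fixed.

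We treat the correlation model first and list the simplifications for the location model at the end. For $r\le s$, let $X_{rs}\in\mathbb R^n$ have entries $n^{-1/2}(Y_r^{(i)}Y_s^{(i)}-R_{rs})$, and let $X$ collect the $p$ columns with $r<s$. Let $m_{rs}=n^{-1}\sum_iY_r^{(i)}Y_s^{(i)}$. For $j=(r,s)$ define
\[
z_j=n^{1/2}m_{rs}=n^{1/2}\theta_j+\one^\top X_j,\qquad l_j=\frac\lambda2\Big(1-\frac\lambda{z_j^2}\Big),\qquad\rho_j(t,\delta)=(l_j+\delta-tg_j)_+ .
\]
Write $\rho(t)=\rho(t,0)$ and $\cE=\{j:l_j>-2L\}$. A set of pairs is \emph{thin} if no variable belongs to more than $n^{1/2-c/3}$ of them.

Bernstein's inequality gives $|m_{rs}-R_{rs}|\le C(\log n/n)^{1/2}$. The average score has derivative at most $-1/2$ in $\theta_j$, and equals $m_{rs}(2-m_{rr}-m_{ss})$ at $\theta_j=m_{rs}$. So $\tilde\theta_j$ is unique and $|\tilde\theta_j/m_{rs}-1|\prec n^{-1/2}$. Also
\begin{equation}\label{eq:U}
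U_j=\Pi\{(1+\tilde\theta_j^2)X_{rs}-\tilde\theta_j(X_{rr}+X_{ss})\}.
\end{equation}
It follows that $|\hat C_{jj}-1|\prec n^{-c}$ and
\begin{equation}\label{eq:ends}
|a_j^--l_j|\prec n^{-c}+n^{-1/2}|l_j|,\qquad a_j^+\ge\lambda/2-1,\qquad l_j=\lambda/2+o(1)\quad(j\in\cA).
\end{equation}

\begin{lemma}\label{lem:marg}
(a) For fixed $y$, $K^{-1}\#\{j\notin\cA:l_j>y\}\to e^{-y}$ in probability. For fixed $\delta$, locally uniformly in $t>0$ and in probability,
\[
K^{-1}\sum_{j\notin\cA}P_g\{\rho_j(t,\delta)>0\}\to e^{\delta+t^2/2},\qquad K^{-1}\sum_{j\notin\cA}E_g\rho_j(t,\delta)^2\to2e^{\delta+t^2/2}.
\]
(b) The set $\cE$ contains $\cA$, is thin, and has $|\cE|\prec n$.

\noindent(c) Jointly in the data and $g$, $\sup_{t\le T}\|X\rho(t)\|_\infty\prec1$.
\end{lemma}

\begin{proof}
(a) A null $z_j$ is distributed as $Z(\chi_n^2/n)^{1/2}$, so $P(z_j^2>u)\sim\alpha(u)$ uniformly for $u\le2\lambda$. Hence $P(l_j>y)/\alpha(\lambda)$ tends to $e^{-y}$ and obeys the bound in (\ref{eq:tail}).

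By A2 the true graph has degrees at most $n^{1/2-2c}$. So each $z_j$ is independent of $z_k$ for all but $Cpn^{-2c}$ indices $k$. For distinct null $j$ and $k$, $z_j\pm z_k$ has variance $2+o(1)$. Bernstein's inequality for these two sums gives $P(l_j>y,\,l_k>y)\le\alpha(\lambda)^2n^{o(1)}$. The count therefore has variance $o(K^2)$, which proves the first limit.

The other two follow by dominated convergence from $\sum_j\psi(l_j)=\int\psi'(y)\#\{j:l_j>y\}\,dy$, with $\psi(y)=P(y+\delta>tZ)$ and $\psi(y)=E(y+\delta-tZ)_+^2$.

(b) The inclusion follows from (\ref{eq:ends}), and $E|\cE\setminus\cA|\le CKe^{4L}$. Membership of $\cE$ means $|z_j|>u$ for a number $u\sim\lambda^{1/2}$. Condition on the observations of variable $r$. The null $z_{rs}$ are then jointly centred normal, with covariance matrix of norm $1+o(1)$. The number of them above $u$ in absolute value is at most $F^2=\sum_s(|z_{rs}|-u+1)_+^2$. The conditional mean of $F^2$ is $\prec d\,\alpha(\lambda)\prec n^{1/2-c/2}$. As $F$ is 1-Lipschitz, Gaussian concentration and a union bound over $r$ show that $\cE$ is thin.

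(c) Let $\rho^{(i)}$ be $\rho(t)$ computed with $z_j-X_{ij}$ in place of $z_j$; it is independent of $Y^{(i)}$. We have $|X_{ij}|\prec n^{-1/2}$ and $T\|g\|_\infty\le L$. So both vectors vanish off $\cE$, and their entries differ by $\prec n^{-1/2}$. The $i$th entry of $X\{\rho(t)-\rho^{(i)}\}$ is thus $\prec|\cE|/n\prec1$. The $i$th entry of $X\rho^{(i)}$ is conditionally a centred Gaussian quadratic form with standard deviation at most $Cn^{-1/2}\|\rho^{(i)}\|\prec1$. Its exponential tails allow a union bound over $i$ and a grid of values of $t$ with spacing $n^{-2}$.
\end{proof}

\begin{lemma}\label{lem:mat}
(a) For all $x$, $\|Ux\|+\|Xx\|\prec\|x\|_*$ and $\|x\|\prec\|Ux\|+n^{-1/2}\|x\|_1$.

\noindent(b) If $x$ is supported on a union of two thin sets, then $\|(U-\Pi X)x\|\prec n^{-c}\|x\|_*$. For null $j$, $\|U_j-\Pi X_j\|\le C(\log n/n)^{1/2}$.

\noindent(c) Every $v\in\cP$ has $\|v\|\prec n^{1/2}$.
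\end{lemma}

\begin{proof}
(a) Let $\bar X$ be $X$ with the columns $X_{rr}$ appended. The eigenvalues of $E\bar X^\top\bar X$ lie in $[1-o(1),2+o(1)]$. Let $\Psi$ be the largest operator norm of a $k\times k$ principal submatrix of $\bar X^\top\bar X-E\bar X^\top\bar X$. As the rows are independent, symmetrization and the uniform deviation inequality of Rudelson and Vershynin (2008) give
\[
E\Psi\le C\big(k\,E\max_{i,j}\bar X_{ij}^2\big)^{1/2}(\log n)^2\,(E\Psi+3)^{1/2}.
\]
Here $E\max\bar X_{ij}^2\le C\log^2n/n$, so $E\Psi\to0$ for $k=\lfloor n/\log^8n\rfloor$. Splitting a vector $y$ into blocks of $k$ entries in order of decreasing magnitude yields
\begin{equation}\label{eq:rip}
\|y\|/2-3k^{-1/2}\|y\|_1\le\|\bar Xy\|\le2\|y\|+2k^{-1/2}\|y\|_1 .
\end{equation}
By (\ref{eq:U}), $Ux=\Pi\bar Xy$ with $y_j=(1+\tilde\theta_j^2)x_j$ and $y_{rr}=-\sum_s\tilde\theta_{rs}x_{rs}$. We have $\|x\|\le\|y\|\prec\|x\|_*$ and $\|y\|_1\le3\|x\|_1$. Omitting $\Pi$ changes the vector by $n^{-1/2}|\one^\top\bar Xy|\prec n^{-1/2}\|y\|_1$ in norm. This proves (a).

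(b) Over the support of $x$ we have $\sum_s\tilde\theta_{rs}^2\prec n^{-2c}$ for each $r$. The Cauchy--Schwarz inequality gives $\|y-x\|_*\prec n^{-c}\|x\|_*$, and (\ref{eq:rip}) applies. The second claim is immediate from (\ref{eq:U}).

(c) Write $Y^{(i)}=R^{1/2}\xi^{(i)}$, and split the standard normal matrix with rows $\xi^{(i)}$ into halves $(\Xi_1,\Xi_2)$. Let $D_s$ be the diagonal matrix formed from the $s$th column of $\Xi_2$. For $v\perp\one$,
\[
Cn\|\bar X^\top v\|^2\ge\Big\|\sum_iv_i\xi^{(i)}\xi^{(i)\top}\Big\|_F^2\ge v^\top\Big(\sum_sD_s\Xi_1\Xi_1^\top D_s\Big)v .
\]
Condition on $\Xi_1$ and on the entries of $\Xi_2$ being at most $\log n$ in absolute value. The summands are then independent and positive semidefinite, with norm at most some $B\prec n+d$ and mean at least $(d/3)I_n$. The matrix Chernoff bound (Tropp, 2012) states that the smallest eigenvalue of such a sum is below half of that of its mean, $\mu$, with probability at most $ne^{-\mu/(8B)}$. Hence $\|\bar X^\top v\|^2\ge p\|v\|^2/(Cn)$.

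By (\ref{eq:rip}), any set $S$ of columns contributes $\prec(1+|S|/n)\|v\|^2$ to $\|\bar X^\top v\|^2$. Fix $\eta>0$. We may therefore discard the columns $X_{rr}$, those in $\cA$, and the $O_p(pn^{-\eta})$ null columns with $|z_j|\le n^{-\eta}$. For the rest, $v\in\cP$ and (\ref{eq:U}) give
\[
|X_{rs}^\top v|\prec n^{2\eta}+n^{-1/2}\big(|X_{rr}^\top v|+|X_{ss}^\top v|\big).
\]
The squares of the last terms sum to $\prec(d/n)(1+d/n)\|v\|^2$, which is negligible against $p\|v\|^2/n$. Thus $\|v\|^2\prec n^{1+4\eta}$, and $\eta$ is arbitrary.
\end{proof}

The next two lemmas separate the scores from the penalty. Put $Q(v,x)=v^\top Xx$, and let $\nabla$ be the gradient with respect to the $\xi^{(i)}$. Let $M_x$ be the symmetric matrix with zero diagonal and off-diagonal entries $x_{rs}$. Fix a sufficiently large deterministic sequence $\omega_n=n^{o(1)}$. Call $x$ \emph{admissible} if it has at most $\omega_nn$ nonzero entries and $\|x\|\le\omega_nn^{1/2}$. Call it \emph{flat} if, in addition, $\|M_x\|_{\rm op}\le n^{1/2-c/4}$.

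\begin{lemma}\label{lem:grad}
There is a random variable $\Delta_0$ with $\|\Delta_0\|_{L^n}\le n^{1+o(1)}$ such that, for all $v,v'$ and all admissible $x,x'$,
\[
\big|\tfrac12\nabla Q(v,x)\cdot\nabla Q(v',x')-n^{-1}(v^\top v')(x^\top x')\big|\le\|v\|_\infty\|v'\|_\infty\Delta_0 .
\]
For flat $x$, $\Delta_0$ may be replaced by a variable $\Delta_1$ with $\|\Delta_1\|_{L^n}\le n^{1-c/4+o(1)}$.
\end{lemma}

\begin{proof}
The first term equals $(2n)^{-1}\sum_iv_iv_i'\,\xi^{(i)\top}B\xi^{(i)}$, where $B=R^{1/2}M_xRM_{x'}R^{1/2}$. We have $|\mathrm{tr}B-2x^\top x'|\le Cn^{-c}\|x\|\|x'\|$ and $\|B\|_F\le C\|M_x\|_{\rm op}\|x'\|$. For fixed signs $\sigma_i$ and $q\ge n$, the Hanson--Wright inequality gives
\[
\Big\|n^{-1}\sum_i\sigma_i\big(\xi^{(i)\top}B\xi^{(i)}-\mathrm{tr}B\big)\Big\|_{L^q}\le C(q/n)\|B\|_F .
\]
The signs, together with $n^{-10}$-nets for $x$ and $x'$, allow $\exp(n^{1+o(1)})$ choices. Taking $q=n^{1+o(1)}$ to be the logarithm of this number bounds the maximum over them, at the cost of a factor $e$. By sparsity, the discretization error is at most $n^{-5}\max_{i,r}(Y_r^{(i)})^2+n^{-5}$, which is negligible in $L^n$.
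\end{proof}

\begin{lemma}\label{lem:comp}
Fix a set $I$ of observations, and let $\nabla$ act only on the others. For $N_0$ index pairs $\iota=(\mu,\nu)$, let $Q_\iota=Q(v_\iota,x_\iota)$, with deterministic vectors and $v_\iota$ vanishing on $I$. Let $f_\iota$ be locally Lipschitz functions of the data with gradients of polynomial growth. Put
\begin{gather*}
F=\min_\mu\max_\nu(f_\iota-Q_\iota),\qquad\bar F=E_G\min_\mu\max_\nu\big(f_\iota-n^{-1/2}v_\iota^\top Gx_\iota\big),\\
\Delta=\max_{\iota,\iota'}\Big\{\big|\tfrac12\nabla Q_\iota\cdot\nabla Q_{\iota'}-n^{-1}(v_\iota^\top v_{\iota'})(x_\iota^\top x_{\iota'})\big|+|\nabla Q_\iota\cdot\nabla f_{\iota'}|\Big\},
\end{gather*}
and $\Lambda=\max_\iota(\|\nabla Q_\iota\|+\|\nabla f_\iota\|)$. Then, for $q\ge2$,
\[
\|F-\bar F\|_{L^q}\le C\big(\|\Delta\|_{L^q}\log N_0\big)^{1/2}+Cq^{1/2}\|\Lambda\|_{L^q}.
\]
The same holds with $\max_\mu\min_\nu$ in place of $\min_\mu\max_\nu$.
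\end{lemma}

\begin{proof}
Condition on the observations in $I$, and write $E_I$ for the conditional mean. The function
\[
\Phi(y)=-\beta^{-1}\log\sum_\mu\Big(\sum_\nu e^{\beta y_{\mu\nu}}\Big)^{-1}
\]
is within $\beta^{-1}\log N_0$ of the min-max. The absolute values of its second derivatives sum to at most $4\beta$. Let $y_\iota(\sigma)=f_\iota-\sigma^{1/2}Q_\iota-\{(1-\sigma)/n\}^{1/2}v_\iota^\top Gx_\iota$.

As $Q_\iota$ is a centred quadratic form, Gaussian integration by parts gives $E_I(Q_\iota\psi)=\frac12E_I(\nabla Q_\iota\cdot\nabla\psi)$. Integrating by parts also in $G$, the derivative of $E_I\Phi\{y(\sigma)\}$ is
\[
\frac12\sum_{\iota,\iota'}E_I\Big[\partial_{\iota\iota'}\Phi\,\Big\{\frac{\nabla Q_\iota\cdot\nabla Q_{\iota'}}2-\frac{(v_\iota^\top v_{\iota'})(x_\iota^\top x_{\iota'})}n-\frac{\nabla Q_\iota\cdot\nabla f_{\iota'}}{2\sigma^{1/2}}\Big\}\Big].
\]
Integration over $\sigma\in(0,1)$ gives $|E_I(F-\bar F)|\le2\beta^{-1}\log N_0+C\beta E_I\Delta$, and we optimize over $\beta$.

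Finally, the gradients of $F$ and $\bar F$ have norm at most $\Lambda$. Apply to both the Gaussian inequality $\|\psi-E_I\psi\|_{L^q}\le Cq^{1/2}\|\nabla\psi\|_{L^q}$ (Pisier, 1986). The last statement follows by changing signs.
\end{proof}

We bound $\bar F$, for fixed data, by the following form of the inequality of Gordon (1988). For constants $f_{\mu\nu}$ and vectors $v_\mu$, $x_\nu$,
\begin{multline}\label{eq:gordon}
E\min_\mu\max_\nu\big(f_{\mu\nu}-v_\mu^\top Gx_\nu\big)\\
\ge E\min_\mu\max_\nu\big(f_{\mu\nu}-\|v_\mu\|g^\top x_\nu-\|x_\nu\|g'^\top v_\mu\big)-\max_{\mu,\nu}\|v_\mu\|\|x_\nu\| .
\end{multline}
The range of $\nu$ may depend on $\mu$. By symmetry, the reverse inequality holds for $\max_\nu\min_\mu$, with the last term added. Below, Lemma \ref{lem:comp} is applied to $n^{-10}$-nets of the index sets. These have $\log N_0\le n^{1+o(1)}$, and the discretization errors are $o(1)$.

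For the next lemma, put $\irr(x)=\sum_{j\notin\cE}|x_j|+\sum_{j\in\cE}(-x_j)_+$.

\begin{lemma}\label{lem:primal}
Fix $\delta\in[0,1]$. The following holds simultaneously for $t\le T$ and $k_0,k_1\le3n$. Let $\mathcal S$ be the family of sets with at most $k_0$ null and $k_1$ non-null indices. If
\[
P_g\Big\{\max_{S\in\mathcal S}\|\rho_S(t,\delta)\|\le tn^{1/2}+\log n\Big\}\ge1/2,
\]
then every $x$ with support in $\mathcal S$ satisfies
\[
h(x)+\delta\|x\|_1+\irr(x)\le tn^{1/2}\|Ux\|+n^{1/2-\varepsilon}\|x\|_* .
\]
\end{lemma}

\begin{proof}
By homogeneity take $\|x\|_*=n^{1/2}$. Let $\mathcal V=\{v\perp\one:\|v\|\le tn^{1/2},\ \|v\|_\infty\le\log n\}$ and
\[
\bar h(x)=\sum_j\big[\{\max(l_j,-L)+\delta\}(x_j)_+-L(-x_j)_+\big].
\]
For $v\in\mathcal V$ and $j\notin\cE$, Lemma \ref{lem:mat}(b) gives $|(U_j-X_j)^\top v|=o(L)$, while $a_j^-\le-3L/2$ and $a_j^+\ge3L/2$. On $\cE$ we use (\ref{eq:ends}) and the first part of Lemma \ref{lem:mat}(b). Together these show that
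\[
h(x)+\delta\|x\|_1+\irr(x)-tn^{1/2}\|Ux\|\le\min_{v\in\mathcal V}\{\bar h(x)-Q(v,x)\}+n^{1-c+o(1)}.
\]

The set of variables $r$ with $\sum_s|x_{rs}|>n^{1/2-c/4}$ has at most $2n^{1/2+c/4}$ elements. For each possible such set $H$, let $F$ be the maximum of the last minimum over the corresponding $x$. Write $x=x^H+x^\flat$, where $x^H$ is the part on pairs meeting $H$. Then $x^\flat$ is flat.

Apply Lemma \ref{lem:comp} with $I=\emptyset$, $Q_\iota=Q(v,x^\flat)$ and $f_\iota=\bar h(x)-Q(v,x^H)$. By the chain rule, $\nabla\bar h(x)=\nabla Q(\one,x')$ for an admissible $x'$. Now $v\perp\one$, and any $x^\flat$ is orthogonal to any $x^H$. Lemma \ref{lem:grad} therefore gives $\|\Delta\|_{L^n}\le n^{1-c/4+o(1)}$ and $\|\Lambda\|_{L^n}\le n^{1/2+o(1)}$. With $t$ on a grid of spacing $1/n$, there are $e^q$ choices of $(H,t,k_0,k_1)$, where $q\le n^{1/2+c/4+o(1)}$. Markov's inequality in $L^q$ gives $|F-\bar F|\prec n^{1-c/8}$ for all of them at once.

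Next use (\ref{eq:gordon}), and choose $v=tn^{1/2}\Pi g'/\|\Pi g'\|$. Outside an event of superpolynomially small probability, we have $v\in\mathcal V$, $t\|g\|_\infty\le L-1$ and $\|X^\top v\|_\infty\le L-1$. On that event choose $v=0$, which gives at most $\lambda n$. Otherwise, the coordinates of $x^\flat$ contribute at most
\[
n^{1/2}\Big(\max_{S\in\mathcal S}\|\rho_S(t,\delta)\|-t\|\Pi g'\|\Big)_+ .
\]
The maximum is $t$-Lipschitz in $g$, so by hypothesis this has mean $O(n^{1/2}\log n)$. A coordinate of $x^H$ contributes at most $\lambda|x_j|$ if $j\in\cE$, and at most zero otherwise. Since $\cE$ is thin, these contributions total at most $\lambda(|H|n^{1/2-c/3})^{1/2}n^{1/2}\prec n^{1-c/24}$. All the error terms are $o(n^{1-\varepsilon})$.
\end{proof}

Let $l_j^\circ=\max(l_j,-n^\gamma)$. For a set $S$ of indices, let $\mathcal X_S$ consist of the admissible $x$ with $\|x\|_\infty\le\lambda$ that are nonnegative off $S$ and supported on a union of two thin sets. Such vectors are flat, and $0\in\mathcal X_S$.

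\begin{lemma}\label{lem:dual}
The following holds simultaneously for $v\in\cP$ and $0\le k\le n$. Let $I=\{i:|v_i|>n^{2\gamma}\}$, let $v_I$ be the part of $v$ on $I$, and put $t=n^{-1/2}\|v-v_I\|$. If $U_j^\top v=a_j^-$ for at least $k$ null indices in $\cE$, then
\[
E_g\min_S\max_{x\in\mathcal X_S}\big\{(l^\circ-tg)^\top x-tn^{1/2}\|x\|-\|v_I\|\,\|(Xx)_I\|\big\}\le n^{1-\varepsilon},
\]
where $S$ ranges over the thin sets of $k$ null indices.
\end{lemma}

\begin{proof}
Let $S$ consist of $k$ of the indices in the hypothesis, and let $x\in\mathcal X_S$. If $l_j\ge-n^\gamma$, then (\ref{eq:ends}) gives $x_j(l_j^\circ-U_j^\top v)\prec n^{-c}$. Otherwise $x_j\ge0$, and this term is at most $\lambda n^{-\gamma}(U_j^\top v)^2$. Summing over the support of $x$ and using Lemma \ref{lem:mat}, we obtain
\begin{equation}\label{eq:feas}
l^{\circ\top}x-Q(v,x)\prec n^{1-\gamma}.
\end{equation}

Classify the vectors $v\perp\one$ with $\|v\|\le\omega_nn^{1/2}$ by the set $I$ and by the values of $\|v_I\|$ and $\|v-v_I\|$ rounded to multiples of $1/n$. Since $|I|\le n^{1-4\gamma+o(1)}$, there are $e^q$ choices of a class and of $k$, where $q\le n^{1-4\gamma+o(1)}$. For each choice, let $F$ be the minimum over $(v,S)$ of the maximum over $\mathcal X_S$ of the left side of (\ref{eq:feas}).

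Apply Lemma \ref{lem:comp} with $Q_\iota=Q(v-v_I,x)$ and $f_\iota=l^{\circ\top}x-Q(v_I,x)$. The function $l_j^\circ$ of $z_j$ has Lipschitz constant at most $n^{3\gamma/2}$. Hence $\nabla f_\iota=n^{3\gamma/2}\nabla Q(\one,x')$ with $x'$ admissible. Moreover, $|\one^\top(v-v_I)|=|\one^\top v_I|\le n^{1-2\gamma+o(1)}$. Since $c/4=5\gamma$, Lemma \ref{lem:grad} gives
\[
\|\Delta\|_{L^n}\le n^{1-\gamma/2+o(1)},\qquad\|\Lambda\|_{L^n}\le n^{1/2+3\gamma/2+o(1)}.
\]
Thus $|F-\bar F|\prec n^{1-\gamma/4}$ for all choices at once. By (\ref{eq:feas}), $\bar F\prec n^{1-\gamma/4}$ for the class of the given $v$. The claim follows from (\ref{eq:gordon}), the Cauchy--Schwarz inequality, $E|\,\|g'\|-n^{1/2}|\le1$ and $\gamma/4>\varepsilon$.
\end{proof}

In the location model, take $X_{ij}=n^{-1/2}(Y_j^{(i)}-\theta_j)$ and $z_j=n^{1/2}\tilde\theta_j$, so that $U=\Pi X$. Call every set thin and take $H=I=\emptyset$ throughout. Lemmas \ref{lem:marg} and \ref{lem:mat} hold with the same proofs, the lower bound on $\|X^\top v\|$ now being the usual one for Gaussian matrices. Since $\Pi X$ is Gaussian and independent of $z$, Gaussian concentration gives $|F-\bar F|\prec n^{1/2}$ directly. Lemmas \ref{lem:primal} and \ref{lem:dual} then follow without Lemmas \ref{lem:grad} and \ref{lem:comp}.

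\subsection*{Proof of Theorem \ref{thm:main}}

Define $\hat D(t)=n^{-1}E_g\|\rho(t)\|^2$ and $\hat N(t)=n^{-1}\sum_jP_g\{\rho_j(t)>0\}$. By Lemma \ref{lem:marg}(a) and (\ref{eq:ends}), these converge in probability, locally uniformly in $t>0$, to
\[
D(t)=2b+2\kappa e^{t^2/2},\qquad N(t)=\kappa e^{t^2/2}.
\]
Integration by parts gives $\hat D'(t)=2t\hat N(t)$ and $E_g\{g^\top\rho(t)\}=-nt\hat N(t)$. Conditionally on the data, Gaussian concentration and Chebyshev's inequality give
\begin{equation}\label{eq:conc}
\|\rho(t)\|=\{n\hat D(t)\}^{1/2}+O_p(1),\qquad g^\top\rho(t)=-nt\hat N(t)+o_p(n).
\end{equation}

Let $v\in\cP$, with $t$ as in Lemma \ref{lem:dual}, and let $t_0\le T$. Apply that lemma with $k=0$ and $x=\rho=\rho(t_0)$, which lies in $\mathcal X_\emptyset$ with probability tending to 1. By Lemmas \ref{lem:marg}(c) and \ref{lem:mat}(c), $\|v_I\|\|(X\rho)_I\|\prec n^{1-2\gamma}$. The maximum in Lemma \ref{lem:dual} is nonnegative, so Markov's inequality shows that, with $P_g$-probability at least $1/3$,
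\begin{equation}\label{eq:key}
\|\rho\|\big(\|\rho\|-t_0n^{1/2}\big)+(t_0-t)\big(g^\top\rho+n^{1/2}\|\rho\|\big)\le3n^{1-\varepsilon}.
\end{equation}

\emph{Step 1: nonexistence.} Let $\kappa e^{b+1}>1$. Then $D(t)/t^2$ attains a minimum larger than 1 at some $t_1>0$, where $D(t_1)=t_1^2N(t_1)$. Hence $t_1N(t_1)>D(t_1)^{1/2}$. The function $D(t)-t^2N(t)$ is strictly decreasing. So, for $t_0$ slightly below $t_1$, both coefficients in
\[
\{D(t_0)-t_0^2N(t_0)\}+t\{t_0N(t_0)-D(t_0)^{1/2}\}
\]
are positive. By (\ref{eq:conc}), this expression is the left side of (\ref{eq:key}) divided by $n$, up to $(1+t)o_p(1)$. Thus (\ref{eq:key}) fails for every $t\ge0$, and $\cP$ is empty. This proves (ii).

\emph{Step 2: existence.} From now on $\kappa e^{b+1}<1$. At $t_*=(2\zeta)^{1/2}>0$ we have $D(t_*)=t_*^2$ and $N(t_*)<1$, so $D(t)-t^2$ crosses zero downwards. Choose $t>t_*$ and $\delta\in(0,1]$ with $2b+2\kappa e^{\delta+t^2/2}<t^2$. Lemmas \ref{lem:primal} and \ref{lem:mat}(a) give
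\[
h(x)+\delta\|x\|_1/2\le2tn^{1/2}\|Ux\|
\]
for every $x$ with at most $3n$ nonzero entries. On each orthant the map $x\mapsto(Ux,h(x),\|x\|_1)$ is linear. By Carath\'eodory's theorem, each of its values is attained by a vector with at most $n+2$ nonzero entries. So the inequality holds for all $x$, and $\phi(x)\le2t^2n-\delta\|x\|_1/2$.

Therefore $\phi$ has a maximizer, and one with at most $n+2$ nonzero entries. Every maximizer has $\|\hat x\|_1\le Cn$ and $\|U\hat x\|\le Cn^{1/2}$, so $\|\hat x\|_*\prec n^{1/2}$ by Lemma \ref{lem:mat}(a).

\emph{Step 3: the limit of $\hat\tau$.} There is $\hat t=t_*+o_p(1)$ with $\hat D(\hat t)=\hat t^{\,2}$. By (\ref{eq:conc}), Lemma \ref{lem:primal} applies with $t=\hat t$ and $\delta=0$. It gives
\begin{equation}\label{eq:upper}
\phi(x)+\irr(x)\le n\hat t^{\,2}/2+n^{1/2-\varepsilon}\|x\|_*
\end{equation}
whenever $x$ has at most $3n$ nonzero entries. In particular $\|\hat v\|^2\le n\hat t^{\,2}+n^{1-\varepsilon+o(1)}$.

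Now let $t$ and $I$ refer to $\hat v$, and take $t_0=\hat t$ in (\ref{eq:key}). The first term is $O_p(n^{1/2})$, and the coefficient of $t_0-t$ is $nt_*\{1-N(t_*)+o_p(1)\}$. Hence $t\ge\hat t-Cn^{-\varepsilon}$. Since $\|\hat v\|^2=nt^2+\|\hat v_I\|^2$, we conclude that
\begin{equation}\label{eq:rates}
|t-\hat t|\prec n^{-\varepsilon},\qquad\big|\,\|\hat v\|^2-n\hat t^{\,2}\big|\prec n^{1-\varepsilon},\qquad\|\hat v_I\|^2\prec n^{1-\varepsilon}.
\end{equation}
Thus $\lambda^2\hat\tau^2/8=\|\hat v\|^2/(2n)\to\zeta$.

\emph{Step 4: upper bound on $V$.} It suffices to count the null constraints that $\hat v$ meets with equality. First take $k\le n$ such constraints, each either outside $\cE$ or met at $a_j^+$. Let $y$ equal $1$ on those met at $a_j^-$, $-1$ on those met at $a_j^+$, and zero elsewhere. For a sparse maximizer $\hat x$ and $\eta>0$,
\[
\phi(\hat x+\eta y)=\|\hat v\|^2/2-\eta^2\|Uy\|^2/2,\qquad\irr(\hat x+\eta y)\ge\eta k,
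\]
and $\|Uy\|^2\prec k$. Taking $\eta=n^{-\varepsilon/2}$ in (\ref{eq:upper}) gives $k\prec n^{1-\varepsilon/2}$, which is $o(K)$.

Next fix a small $\eta>0$, so that $k=\lceil e^{\zeta+2\eta}K\rceil\le n$. Suppose that $k$ null constraints in $\cE$ are met at $a_j^-$. By Lemma \ref{lem:marg}(a) and the independence of the $g_j$, only $\{e^{\zeta+\eta}+o_p(1)\}K$ null indices have $l_j^\circ-tg_j>-\eta$. So every $S$ in Lemma \ref{lem:dual} has a subset $S'$, of size at least $\eta K/2$, on which $l_j^\circ-tg_j\le-\eta$.

Let $x$ equal $-\eta$ on $S'$ and $\rho(t)$ elsewhere. Then $x\in\mathcal X_S$ and $(l^\circ-tg)^\top x\ge\|x\|^2$. By (\ref{eq:conc}), (\ref{eq:rates}) and A4, $\|x\|^2\ge nt^2+\eta^3K/4$. The expression in Lemma \ref{lem:dual} is therefore at least
\[
(\|x\|^2-nt^2)/2-\|\hat v_I\|\|Xx\|\ge\eta^3K/8-n^{1-\varepsilon/2+o(1)}.
\]
This holds for all $S$ with $P_g$-probability tending to 1, contradicting that lemma. Hence $V\le\{e^\zeta+o_p(1)\}K$.

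\emph{Step 5: lower bound on $V$.} Suppose that some maximizer has $V\le k_0=\lfloor e^{\zeta-2\eta}K\rfloor$. Take $k_1=p^*$ and $t'=\hat t-n^{-\varepsilon/2}$. Then $\|\rho(t')\|^2=nt'^2+o_p(K)$, and $\{e^{\zeta-\eta}+o_p(1)\}K$ null entries of $\rho(t')$ exceed $\eta$. Every $S\in\mathcal S$ omits at least $\eta K/2$ of these entries, so $\max_S\|\rho_S(t')\|^2<nt'^2$ with $P_g$-probability tending to 1. Lemma \ref{lem:primal} gives
\[
\|\hat v\|^2=h(\hat x)\le t'n^{1/2}\|\hat v\|+n^{1-\varepsilon+o(1)},
\]
which contradicts (\ref{eq:rates}). Hence $V/K\to e^\zeta$.

If $b>0$, the same argument applies with $k_0=3n$ and $k_1=\lfloor(1-\eta)p^*\rfloor$. Indeed, omitting $\eta p^*$ indices of $\cA$ lowers $\|\rho(t')\|^2$ by $\{2b\eta+o_p(1)\}n$. So the selected fraction of $\cA$ tends to 1. Finally, Step 3 and (\ref{eq:ratio}) give $p\,\alpha_n(\lambda,\hat\tau)/K\to e^\zeta$, which completes the proof. \qed

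\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Casa, A., Ferrari, D. and Huang, Z. (2024). High-dimensional covariance estimation by pairwise likelihood truncation. arXiv:2407.07717.

Di Caterina, C. and Ferrari, D. (2021). Sparse composite likelihood selection. arXiv:2107.09586.

Gardner, E. (1988). The space of interactions in neural network models. \emph{J. Phys. A} 21, 257--270.

G\"artner, B. and Welzl, E. (2001). A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete Comput. Geom.} 25, 569--590.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. \emph{Lecture Notes in Math.} 1317, 84--106.

Huang, Z. and Ferrari, D. (2021). Fast construction of optimal composite likelihoods. arXiv:2106.05219.

Koehler, F. and Sohn, Y. (2026). Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372.

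Lindsay, B. G. (1988). Composite likelihood methods. \emph{Contemp. Math.} 80, 221--239.

Miolane, L. and Montanari, A. (2021). The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. \emph{Ann. Statist.} 49, 2313--2335.

Misiakiewicz, T. and Wen, G. G. (2026). The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184.

Montanari, A. and Saeed, B. (2022). Universality of empirical risk minimization. \emph{Proc. Conference on Learning Theory}.

Nourdin, I., Peccati, G. and Viens, F. (2014). Comparison inequalities on Wiener space. \emph{Stochastic Process. Appl.} 124, 1566--1581.

Peccati, G. and Turchi, N. (2021). The discrepancy between min-max statistics of Gaussian and Gaussian-subordinated matrices. arXiv:2109.12137.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 167--241.

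Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.} 61, 1025--1045.

Stojnic, M. (2013). Another look at the Gardner problem. arXiv:1306.3979.

Su, W., Bogdan, M. and Cand\`es, E. (2017). False discoveries occur early on the Lasso path. \emph{Ann. Statist.} 45, 2133--2150.

Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. \emph{Proc. Conference on Learning Theory}.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.

Varin, C., Reid, N. and Firth, D. (2011). An overview of composite likelihood methods. \emph{Statist. Sinica} 21, 5--42.
\par}

\end{document}
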